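# Round-off Thresholds for the Weights in the Ellipsoid Algorithm Using Parallel Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel-cut ellipsoid algorithm of Liao and Todd describes each ellipsoid by weights on the constraints, so errors in the weights never cut off a feasible point. We determine how large these errors may be if the algorithm is also to find one. We assume that the feasible region has an interior and that computations from the stored weights are exact.

When every weight suffers a relative error at every iteration, the threshold in dimension $n$ has order $n^{-5/2}$ if the violated constraint is chosen arbitrarily, $n^{-2}$ if it is chosen greedily, and $n^{-3/2}$ if the errors are random and unbiased. A constant factor below these levels, the iteration bound is essentially that of the exact algorithm (in expectation for random errors). A constant factor above them, for large $n$, we give examples on which the algorithm cycles, never stops, or takes exponentially many steps, respectively. For a variant that rounds only the entry being updated, the critical relative spacing of the machine numbers is $4/n$, for $n\ge5$.

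**Key words.** Ellipsoid algorithm, parallel cuts, round-off error, lower bounds, cycling.

## 1 Introduction

Consider the problem of finding a point of

$$P=\{x\in R^n:\ l\le A^Tx\le u\},\tag{1}$$

where $A$ is an $n\times m$ matrix of rank $n\ge2$ with nonzero columns $a_i$. We assume throughout that $P$ contains a ball of radius $\rho>0$. We write $r:=(l+u)/2$ for the midpoints, $w:=u-l$ for the widths, and $\mathbf 1$ for a vector of ones.

Following Burrell and Todd [1], take weights $d\ge0$ and put

$$q_i(x):=(a_i^Tx-l_i)(a_i^Tx-u_i),\qquad Q(x):=\sum_i d_iq_i(x).$$

Let $D=\operatorname{diag}(d)$ and suppose that $M:=ADA^T$ is nonsingular. Then

$$Q(x)=(x-x_c)^TM(x-x_c)-f,\qquad x_c:=M^{-1}ADr,\qquad f:=\max_x\,(-Q(x)).\tag{2}$$

The ellipsoid $E:=\{x:Q(x)\le0\}$ contains $P$. Comparing volumes gives

$$f\,(\det M)^{-1/n}\ge\rho^2.\tag{3}$$

Let $\gamma_i:=a_i^TM^{-1}a_i$. The numbers $d_i\gamma_i$ form the diagonal of the orthogonal projection $D^{1/2}A^TM^{-1}AD^{1/2}$, so

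$$d_i\gamma_i\le1,\qquad\sum_i d_i\gamma_i=n.\tag{4}$$

Liao and Todd [7] gave a simple algorithm based on this representation. It raises the weight of a violated constraint, possibly tightens one of its bounds, and rescales all the weights. They call it robust because $P\subseteq E$ holds for all nonnegative weights, however inaccurate. Their bound of $6n^2\ln(f^0(\det M^0)^{-1/n}/\rho^2)$ iterations, where the superscript marks initial values, is proved only for exact weights. We ask how far the robustness extends from containment to convergence.

The classical finite-precision analyses of Khachiyan [5] and of Grötschel, Lovász and Schrijver [3] round the center and the matrix of the ellipsoid. They use a number of digits that grows with the input length; see Gleixner and Steffy [2] for a numerical illustration. In interior-point methods it has been known since Karmarkar [4] that the diagonal scaling tolerates relative errors, but there the iterate is kept separately, while here the weights determine it. The weight representation was developed further by Lamperski, Freund and Todd [6] and by Todd [8], whose iteration bounds also concern exact weights. We know of no earlier upper or lower bound on the error in the weights that these algorithms tolerate.

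Suppose that the rescaling changes each weight by a relative error of at most $\varepsilon$. Our results for the Liao–Todd algorithm are as follows.

| Errors | Choice of violated constraint | Polynomial bound holds if | Example of failure at |
|---|---|---|---|
| arbitrary | arbitrary | $\varepsilon\le n^{-5/2}/60$ | $\varepsilon=110\,n^{-5/2}$, $n\ge3000$ |
| arbitrary | greedy | $\varepsilon\le n^{-2}/25$ | $\varepsilon=25\,n^{-2}$, $n\ge25$ |
| random, unbiased | arbitrary | $\varepsilon\le n^{-3/2}/5$ (in expectation) | $\varepsilon=1000\,n^{-3/2}$, $n\ge10^4$ |

None of these levels depends on $m$, on $\rho$, or on the size of the data. The last two examples apply to a whole class of coordinate methods, defined in Section 4, so no other step length or selection rule improves those exponents. We have not optimized the constants.

All our results concern the accuracy of the stored description of $E$. The quantities $x_c$, $f$, $\gamma_i$ and the bound update are computed exactly from that description. We make no claim about the precision that this linear algebra requires.

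Section 2 states the algorithm with errors, Section 3 proves the upper bounds, and Section 4 gives the examples. Section 5 treats a variant without rescaling, for which we also find the constant in the threshold.

## 2 The Algorithm

Let $\nu_i$ be the distance from $a_i^Tx_c$ to the current interval $[l_i,u_i]$, and define

$$\omega_i:=\min\{w_i,\sqrt{f\gamma_i}\},\qquad g_i:=\frac{\nu_i(\nu_i+\omega_i)}{\gamma_i},\qquad\theta:=\frac1{2n}.$$

For $\varepsilon=0$ the following is Algorithm 2.1 of [7], written so that it does not presuppose $f=1$.

**Algorithm 2.1**

- Initialization. Take any $d=d^0>0$.
- While $x_c\notin P$, do:

  (i) (step) Select $j$ with $\nu_j>0$ and let $\lambda=\theta/\gamma_j$. Keep the violated bound of constraint $j$, and move the other so that the width becomes
  $$w_j^+=\frac{d_jw_j+\lambda\omega_j}{d_j+\lambda}.$$
  Replace $d_j$ by $d_j+\lambda$.

  (ii) (scaling, with errors) Multiply $d$ by a positive number. Then multiply each $d_i$ by $1+\varepsilon_i$, where $|\varepsilon_i|\le\varepsilon$. □

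When $w_j\le\sqrt{f\gamma_j}$, which is the "canonical case" of [7], no bound moves. The scale factor in [7] is $1/f$. Since the formulae are homogeneous in $d$, its value does not affect the ellipsoids, and we may choose it as convenient.

The *greedy rule* selects $j$ to maximize $g_j$. The *cyclic rule* selects the first violated constraint, in cyclic order, after the one used last. The errors are *unbiased* if each $\varepsilon_i$ has mean zero conditional on the run up to that scaling step.

We now record the effect of (i), marking the new quantities by "+". Suppose that $a_j^Tx_c>u_j$; the other case is symmetric. Put $z:=u_j-a_j^Tx$. On $E$ we have $z<\sqrt{f\gamma_j}$, so $0\le z\le\omega_j$ on $P$. Since $\omega_j\le w_j^+\le w_j$, the new bounds still define $P$.

The step adds $\lambda z(z-\omega_j)$ to $Q$. For fixed $z$, the minimum of $Q$ is $(z+\nu_j)^2/\gamma_j-f$. Minimizing the sum over $z$ gives formula (12) of [7]:

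$$f^+=f+\frac{\theta}{1+\theta}\left(\frac{\theta\omega_j^2}{4\gamma_j}-g_j\right)\le\left(1+\frac1{16n^2}\right)f-\frac{g_j}{2n+1}.\tag{5}$$

Also $\det M^+=(1+\theta)\det M$. From $\ln(1+\theta)\ge2\theta/(2+\theta)$ and $n\ge2$ we get

$$\frac1n\ln\frac{\det M^+}{\det M}\ge\frac4{9n^2}.\tag{6}$$

To measure sensitivity to errors we need the further quantity $W:=\sum_id_iw_i^2$. As in [6, 8], the identity $q_i(x)=(a_i^Tx-r_i)^2-w_i^2/4$ yields

$$f=\frac W4-\sum_id_i(a_i^Tx_c-r_i)^2.\tag{7}$$

Thus a large ratio $W/f$ means that $f$ results from heavy cancellation. By convexity of the square,

$$W^+\le W+\lambda\omega_j^2\le W+\frac f{2n}.\tag{8}$$

## 3 Complexity Analysis

Errors can increase the volume of $E$, so we use two potentials that also account for cancellation:

$$F:=\max\Big\{f,\frac W{8n}\Big\},\qquad\Phi:=\ln F-\frac1n\ln\det M,$$

$$G:=f+\frac W{8n},\qquad\Psi:=\ln G-\frac1n\ln\det M.$$

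Both $\Phi$ and $\Psi$ are at least $\ln\rho^2$, by (3). By (5) and (8),

$$F^+\le\Big(1+\frac1{16n^2}\Big)F,\qquad G^+\le\Big(1+\frac1{8n^2}\Big)G.\tag{9}$$

We take the scale factor to be 1 and follow three consecutive states. A bar marks the state before the errors, no mark the state after them, and "+" the state after the next step (i). Thus $d_i=(1+\varepsilon_i)\bar d_i$. The initial state counts as its own barred state.

We assume $\varepsilon\le1/9$, which holds in each case below. Clearly $W\le(1+\varepsilon)\bar W$ and $M\succeq(1-\varepsilon)\bar M$.

**Lemma 3.1** *Let $g:=\max_ig_i$. For arbitrary errors,*
$$F\le(1+\varepsilon)\bar F+9\varepsilon\min\{\sqrt n\,F,\ ng\}.$$

**Proof.** This is clear if $F=W/(8n)$, so suppose that $F=f$ and $W\le8nf$. The violated constraints contribute

$$V:=\sum_id_i\nu_i(\nu_i+w_i)$$

to $Q(x_c)=-f$, and the others contribute $-(f+V)$. Evaluating $\bar Q$ at the center $x_c$ of the perturbed ellipsoid, we find

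$$\bar f\ge-\bar Q(x_c)\ge\frac{f+V}{1+\varepsilon}-\frac V{1-\varepsilon}.$$

Hence $f\le(1+\varepsilon)\bar f+\frac94\varepsilon V$. It remains to bound $V$ in two ways.

Take $x^*\in P$. Then $\nu_i\le|a_i^T(x_c-x^*)|$ and $x^*\in E$, so $\sum_i d_i\nu_i^2\le f$. By the Cauchy–Schwarz inequality,

$$V\le f+\sqrt{fW}\le(1+\sqrt{8n})f\le4\sqrt n\,f.$$

Next, $\nu_i+w_i\le(\nu_i+\omega_i)w_i/\omega_i$ and $w_i/\omega_i\le1+w_i/\sqrt{f\gamma_i}$. Using (4) and Cauchy–Schwarz again,

$$V\le g\sum_id_i\gamma_i\Big(1+\frac{w_i}{\sqrt{f\gamma_i}}\Big)\le g\big(n+\sqrt{nW/f}\big)\le4ng.\qquad\square$$

**Lemma 3.2** *For unbiased errors, conditional on the run up to the barred state,*
$$\mathbb E\,\Psi\le\bar\Psi+3n\varepsilon^2.$$

**Proof.** Let $t_i:=a_i^T\bar x_c-r_i$ and $v:=\sum_i\varepsilon_i\bar d_it_ia_i$. Since $\sum_i\bar d_it_ia_i=0$, expanding $Q$ about $\bar x_c$ and minimizing gives

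$$f=\bar f-\sum_i\varepsilon_i\bar d_iq_i(\bar x_c)+v^TM^{-1}v.$$

The middle term has mean zero. The projection property preceding (4), together with (7), gives

$$v^T\bar M^{-1}v\le\sum_i\varepsilon_i^2\bar d_it_i^2\le\varepsilon^2\bar W/4\le2n\varepsilon^2\bar G.$$

Since $\mathbb E\,W=\bar W$, it follows that $\mathbb E\,G\le(1+\frac94n\varepsilon^2)\bar G$. By Jensen's inequality, $\mathbb E\ln G\le\ln\bar G+\frac94n\varepsilon^2$.

The matrix $\bar M^{-1/2}(M-\bar M)\bar M^{-1/2}$ has mean zero, and its eigenvalues lie in $[-\varepsilon,\varepsilon]$. On this interval $\ln(1+t)\ge t-t^2$. Hence $\frac1n\mathbb E\ln\det M\ge\frac1n\ln\det\bar M-\varepsilon^2$. Combining the two estimates proves the lemma. □

We now show that the potential falls by $1/(6n^2)$ per iteration in each of three cases. Since $\frac14-\frac49<-\frac16$, it suffices by (6) to bound all the other contributions by $1/(4n^2)$. We use $\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac94\varepsilon$.

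(a) Let $\varepsilon\le n^{-5/2}/60$, with any selection rule. Lemma 3.1 gives $F\le(1+\varepsilon)\bar F/(1-0.15/n^2)$. By (9), the contributions to $\Phi^+-\bar\Phi$ other than (6) total at most

$$\frac1{16n^2}-\ln\Big(1-\frac{0.15}{n^2}\Big)+\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{0.0625+0.156+0.027}{n^2}<\frac1{4n^2}.$$

(b) Let $\varepsilon\le n^{-2}/25$, with the greedy rule, and put $F':=(1+\varepsilon)\bar F$. By (5) and the second bound in Lemma 3.1,

$$f^+\le\Big(1+\frac1{16n^2}\Big)\Big(F'+\frac{0.36\,g}n\Big)-\frac g{2n+1}\le\Big(1+\frac1{16n^2}\Big)F',$$

because $1/(2n+1)\ge0.4/n$. In other words, errors that raise $f$ also create a deep cut, and the greedy step recovers the loss.

The first bound in Lemma 3.1 gives $F\le2F'$. Then (8) gives $W^+/(8n)\le(1+1/(8n^2))F'$, and therefore $F^+\le(1+1/(8n^2))F'$. The contributions to $\Phi^+-\bar\Phi$ other than (6) total at most $(0.125+0.09)/n^2<1/(4n^2)$.

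(c) Let the errors be unbiased, with $\varepsilon\le n^{-3/2}/5$. Consider a step followed by its errors. By (9) and Lemma 3.2, the contributions to the expected change of $\Psi$ other than (6) total at most $(0.125+0.12)/n^2<1/(4n^2)$. If $k$ is the total number of iterations, summing gives $\mathbb E\min\{k,t\}\le6n^2(\Psi^0-\ln\rho^2)$ for every $t$, and we let $t\to\infty$.

Finally, (7) shows that $F^0\le G^0\le W^0$. This proves the following.

**Theorem 3.3** *Suppose that $P$ contains a ball of radius $\rho$, and let*
$$k^*:=6n^2\ln\frac{W^0}{\rho^2(\det M^0)^{1/n}}.$$

*(a) If $\varepsilon\le n^{-5/2}/60$, Algorithm 2.1 stops within $k^*$ iterations, for all errors and every selection rule.*

*(b) If $\varepsilon\le n^{-2}/25$, it stops within $k^*$ iterations, for all errors, under the greedy rule.*

*(c) If $\varepsilon\le n^{-3/2}/5$ and the errors are unbiased, the expected number of iterations is at most $k^*$, for every selection rule.* □

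This is the bound of [7] with $W^0$ in place of $f^0$. For $d^0=\mathbf 1$ we have $W^0=\|u-l\|^2$.

## 4 Lower Bounds

We first show that the exponent $5/2$ is exact by constructing a periodic run. Under the cyclic rule the weights form a sawtooth that travels around the constraints. The errors will carry a small cosine wave along with it, which keeps the next constraint violated.

Let $n\ge3000$, $K:=\lfloor\sqrt n/4\rfloor$ and $m:=(n-1)K$, so that

$$0.23\,n^{3/2}\le m\le0.25\,n^{3/2}.$$

Index the constraints by $k=0,\dots,m-1$, modulo $m$. Let $\mathcal L\subset R^m$ be spanned by the two vectors $\cos(2\pi k/m)$ and $\sin(2\pi k/m)$, and by all vectors of period $n-1$ with sum zero. Since $K\ge2$, the first two are orthogonal to every vector of period $n-1$. Hence $\mathcal L$ has dimension $n$, and the orthogonal projection onto it has entries

$$\Pi_{ik}=\frac2m\cos\frac{2\pi(i-k)}m+\frac1K\,[\,i\equiv k\bmod(n-1)\,]-\frac1m,$$

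where the bracket is 1 if the congruence holds and 0 otherwise. Consequently

$$\Pi\mathbf 1=0,\qquad\Pi_{00}=\frac nm,\qquad\Pi_{0k}=\Pi_{0,m-k},\qquad\|\Pi\|_\infty\le4.\tag{10}$$

Let the rows of $A$ be a basis of $\mathcal L$, and take the system

$$-\frac3n\le a_k^Tx\le2+\frac3n,\qquad k=0,\dots,m-1.\tag{11}$$

The origin is an interior point of its solution set. For $0\le J\le J_1:=m/n^2$, consider the weights

$$d_k=e^{\phi_k},\qquad\phi_k:=J\Big(\frac km-\frac12\Big)-\frac4n\cos\frac{2\pi k}m,\qquad k=0,\dots,m-1.\tag{12}$$

Then $|\phi_k|\le\frac1{8\sqrt n}+\frac4n\le\delta:=\frac1{5\sqrt n}<0.004$.

*Constraint 0 is violated.* Let $\alpha:=A^Tx_c\in\mathcal L$. Since $r=\mathbf 1$, we have $\Pi D(\mathbf 1-\alpha)=0$, that is,

$$\alpha=\Pi(d-\mathbf 1)-\Pi(D-I)\alpha.$$

Here $\|d-\mathbf 1\|_\infty\le1.01\delta$ and $\|d-\mathbf 1-\phi\|_\infty\le\delta^2$. By (10) we obtain first $\|\alpha\|_\infty\le4.2\delta$, and then

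$$\|\alpha-\Pi\phi\|_\infty\le4\delta^2+4(1.01)(4.2)\delta^2\le21\delta^2<\frac1n.$$

In the sum $\sum_k\Pi_{0k}(k/m-1/2)$, the terms $k$ and $m-k$ cancel for $k\ne0$. The cosine vector lies in $\mathcal L$. Hence

$$(\Pi\phi)_0=-\frac{Jn}{2m}-\frac4n,$$

and so $\alpha_0<-3/n$.

*No bound moves.* From $e^{-\delta}AA^T\preceq M\preceq e^{\delta}AA^T$ and (10) we get $\gamma_0\ge e^{-\delta}n/m$. Also $f\ge-Q(0)\ge6e^{-\delta}m/n$. Therefore

$$f\gamma_0\ge6e^{-2\delta}>(2+6/n)^2=w_0^2,$$

and a step on constraint 0 is canonical.

*The step can be made to multiply $d_0$ by $e^J$.* We need

$$e^J-1=\frac{\theta}{d_0\gamma_0}.$$

The right side is continuous in $J$, positive, and at most $e^{2\delta}m/(2n^2)<J_1$. The left side is 0 at $J=0$ and exceeds $J_1$ at $J=J_1$. Thus a solution $J\in(0,J_1)$ exists, and we fix it.

*Small errors complete a shift.* Extend the formula in (12) to $k=m$, so that $\phi_m=\phi_0+J$. After the step the weights are $e^{\phi_k}$ for $k=1,\dots,m$, where $m$ stands for constraint 0. Moreover,

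$$\Big|\phi_{k-1}-\phi_k+\frac Jm\Big|\le\frac4n\cdot\frac{2\pi}m<109.5\,n^{-5/2}.$$

Scale by $e^{-J/m}$. Errors strictly smaller than $110\,n^{-5/2}$ then turn the $k$-th weight into $e^{\phi_{k-1}}$ for every $k$. This is the vector (12) shifted by one place.

The subspace $\mathcal L$ and the bounds in (11) are invariant under shifts. The same argument therefore applies to constraint 1, then to constraint 2, and so on. After $m$ iterations the weights return to (12).

Multiplying constraint $k$ by $\sqrt{d_k}$ makes the initial weights $\mathbf 1$ without changing the ellipsoids. We may then replace the data by sufficiently close rationals. Indeed, at each of the $m$ weight vectors of the cycle, the same constraint remains violated and the step remains canonical, since those inequalities are strict. The step lengths change arbitrarily little, and the errors absorb the difference. We have proved the following.

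**Theorem 4.1** *For every $n\ge3000$ there is a system (1) with rational data, nonempty interior and $m\le n^{3/2}/4$ on which Algorithm 2.1, with $d^0=\mathbf 1$ and the cyclic rule, cycles forever under suitable errors of size at most $110\,n^{-5/2}$.* □

The remaining lower bounds apply to a larger class of algorithms. A *coordinate method* stops only when the center $x_c$ tested at the start of an iteration is feasible. In place of step (i), it may change the weight and the bounds of any one constraint in any way, provided that $d\ge0$, $M$ remains nonsingular, the bounds remain valid on $P$, and $u$ does not increase. It then performs (ii). It may be randomized and may use unlimited computation, but it does not know future errors. Exact line searches as in [7], and steps that decrease a weight as in [8], are allowed.

For positive $c_0,\dots,c_n$, let $S(c)$ be the system

$$0\le c_0\mathbf 1^Tx\le c_0,\qquad-c_i\le-c_ix_i\le0\quad(i=1,\dots,n).$$

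Its solution set is the standard simplex, with barycentric coordinates $\xi_0=1-\mathbf 1^Tx$ and $\xi_i=x_i$. The upper bounds define the facets, so a coordinate method cannot change them. A lower bound is valid exactly when $w_i\ge c_i$.

**Lemma 4.2** *Let $n\ge3$. Take any weights $d\ge0$ with $M$ nonsingular and any valid lower bounds for $S(c)$. Put $b_i:=c_id_iw_i$ and $b_*:=\min_ib_i$. If $x_c\in P$, then $b_*>0$ and*

$$\sum_{i=0}^n\Big(1-\frac{b_*}{b_i}\Big)\le2.\tag{13}$$

*If, in addition, $h+1$ of the numbers $\ln b_i$ differ pairwise by at least $t$, then*

$$\sum_{i=1}^h(1-e^{-it})\le2.\tag{14}$$

**Proof.** The center minimizes $\sum_id_ic_i\xi_i(c_i\xi_i-w_i)$ subject to $\sum_i\xi_i=1$. So there is a multiplier $\mu$ such that

$$b_i(1-\eta_i)=\mu\quad\text{for all }i,\qquad\text{where }\eta_i:=2c_i\xi_i/w_i.$$

If $x_c\in P$, then $0\le\eta_i\le2\xi_i$, and so $\sum_i\eta_i\le2$. If $\mu\le0$, then $\eta_i\ge1$ whenever $d_i>0$. This is impossible, since at least $n\ge3$ weights are positive. Thus $0<\mu\le b_*$ and $1-b_*/b_i\le\eta_i$, which proves (13). Listing the $h+1$ numbers in increasing order gives (14). □

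A feasible center therefore needs most of the $b_i$ to agree to within $O(1/n)$ in relative terms. A coordinate method needs order $n$ iterations to visit them, and meanwhile the errors accumulate.

**Theorem 4.3** *Apply any coordinate method to $S(c)$ with $c_i=2^i$ and $d^0=\mathbf 1$.*

*(a) If $n\ge25$ and $\varepsilon=25\,n^{-2}$, errors can be chosen so that it never stops.*

*(b) Let $n\ge10^4$ and $\varepsilon=1000\,n^{-3/2}$, and let the errors be independent and equal to $\pm\varepsilon$ with equal probability. Then it stops within $k$ iterations with probability at most $k\,2^{-n/5}$.*

**Proof.** Initially $b_i=4^i$. Let $T:=\lceil n/2\rceil$ and $h:=\lfloor n/2\rfloor$. At a given test of the center, call an index *idle* if the method has not selected it in the last $T$ iterations, or since the start if fewer have been made. At least $h+1$ indices are idle. During that period the ratios of their $b_i$ were changed only by errors.

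(a) At each scaling step, rank the $b_i$ from $0$ to $n$ in increasing order, breaking ties arbitrarily. Multiply the weight of rank $k$ by $(1-\varepsilon)e^{2\varepsilon k/n}$, which lies in $[1-\varepsilon,1+\varepsilon]$. This increases the distance between the logarithms of any two positive $b_i$ by at least $2\varepsilon/n$.

Suppose that some tested center is feasible. Then the idle $b_i$ are positive, and their logarithms differ pairwise by at least $\min\{\ln4,\,2\varepsilon T/n\}\ge\varepsilon$. But $1-e^{-t}\ge t/(1+t)$ and $h(h+1)\ge(n^2-1)/4$, so

$$\sum_{i=1}^h(1-e^{-i\varepsilon})\ge\frac{\varepsilon h(h+1)}{2(1+h\varepsilon)}\ge\frac{25(1-n^{-2})}{8(1+12.5/n)}>2.$$

This contradicts (14).

(b) Suppose that the center is feasible at a given test. By (13), fewer than $n/4$ indices have $1-b_*/b_i>8/n$. Hence there is a set $I$ of more than $n/4+1/2$ idle indices whose values $\ln b_i$ differ pairwise by at most $-\ln(1-8/n)\le9/n$.

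This cannot happen before $T$ iterations have been made. Two members of $I$ start with a ratio of at least $4^{n/5}$, and $T$ rounds of errors change a ratio by a factor of at most $e^{0.003n}$.

For a later test, regard all errors as drawn in advance, and condition on the state $T$ iterations earlier. Let $X_i$ be the sum of $\ln(1+\varepsilon_i)$ over these $T$ iterations. The $X_i$ are independent. Each is a shifted and scaled binomial variable whose values are at least $2\varepsilon$ apart, and each value has probability at most $T^{-1/2}$.

Fix a candidate set $I$, and condition also on $X_i$ for one member of $I$. For each other member, $X_i$ must then fall in a prescribed interval of length $18/n$. This has probability at most

$$\Big(1+\frac9{n\varepsilon}\Big)\sqrt{\frac2n}=\sqrt{\frac2n}+\frac{9\sqrt2}{1000}<2^{-5}.$$

Summing over all sets $I$ covers every adaptive choice of indices by the method. The probability of stopping at this test is thus at most $2^{n+1}2^{-5(n/4-1/2)}\le2^{-n/5}$. □

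## 5 A Variant Algorithm

Liao and Todd observe that their scaling step can be omitted. An entry is then rounded only when it is updated. We give a variant of this kind that works with the coarsest numbers Lemma 4.2 permits.

As in [1, 6, 8], assume in this section that the lower bounds are redundant, so that $P=\{x:A^Tx\le u\}$. The system $S(c)$ has this form. Any system (1) acquires it when each constraint is listed together with its negative.

We store the widths $w_i$ and the *multipliers* $y_i:=d_iw_i$. With $z_i:=u_i-a_i^Tx$,

$$Q=\sum_i\big(d_iz_i^2-y_iz_i\big),\qquad d_i=y_i/w_i.$$

The multipliers must belong to a set $\mathcal Y$ of positive machine numbers that meets every interval $[t,e^\tau t]$, $t>0$. New widths may be rounded up by a factor of at most $\kappa\ge1$. Put $N:=\kappa^2n$, and assume that $N\ge5$ and $\tau<4/N$.

The methods of [1, 6, 7, 8] all change $d_j$ and one bound together. The particular change used here is to reduce $w_j$ while holding $y_j$ fixed. This adds a nonnegative multiple of $z_j^2$ to $Q$, so it can only shrink the ellipsoid, and it requires no rounding of $y_j$.

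**Algorithm 5.1**

- Initialization. Take valid widths $w_i$ and any $y_i\in\mathcal Y$.
- While $x_c\notin P$, select any $j$ with $a_j^Tx_c>u_j$. Choose $\omega\in[\sqrt{f\gamma_j},\,\kappa\sqrt{f\gamma_j}]$ and set
  $$w_j^+=\min\{w_j,\omega\},\qquad B=\max\{1,\ y_j\gamma_j/w_j^+\},\qquad Y=Bw_j^+/\gamma_j.$$

  (i) If $B\ge1+1/N$, take $s=0$.

  (ii) Otherwise take $s$ with $|s-2/N|\le\tau/2$ such that $y_j+Y(e^s-1)\in\mathcal Y$.

  Replace $w_j$ by $w_j^+$, and $y_j$ by $y_j^+=y_j+Y(e^s-1)$. □

The new width is valid, as in Section 2. In (ii) we have $s>0$ and $y_j^+=Ye^s-(Y-y_j)$ with $Y\ge y_j$. The two extreme values of $y_j^+$ therefore have ratio at least $e^\tau$, so a suitable $s$ exists.

The step adds $\Delta d\,z_j^2-\Delta y\,z_j$ to $Q$, where $\Delta y=Y(e^s-1)\ge0$ and $\Delta d=y_j^+/w_j^+-d_j\ge0$. It multiplies $\det M$ by

$$H:=1+\gamma_j\Delta d=\Big(1-d_j\gamma_j+\frac{y_j\gamma_j}{w_j^+}\Big)+B(e^s-1)\ge Be^s.$$

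The expression in parentheses is at least $B$ because $d_j\le y_j/w_j^+$ and $d_j\gamma_j\le1$. Next,

$$f^+-f=\max_z\Big\{-\frac{(z+\nu_j)^2}{\gamma_j}-\Delta d\,z^2+\Delta y\,z\Big\}.$$

The maximand is nonpositive for $z\le0$, and for $z\ge0$ we have $(z+\nu_j)^2\ge z^2$. With $\zeta:=\sinh^2(s/2)$, it follows that

$$f^+-f\le\frac{\gamma_j(\Delta y)^2}{4H}\le\kappa^2B\zeta f.$$

By Bernoulli's inequality $1+\kappa^2B\zeta\le(1+B\zeta)^{\kappa^2}$, and hence

$$2\ln\frac{\operatorname{vol}E^+}{\operatorname{vol}E}\le N\ln(1+B\zeta)-\ln B-s.\tag{15}$$

In case (i) the right side is $-\ln B\le-1/(N+1)$.

In case (ii) we have $0<s<4/N$. Throughout $1\le B\le1+1/N$,

$$(N-1)B\zeta\le N\sinh^2(2/N)\le5\sinh^2(2/5)<1.$$

The right side of (15) is therefore decreasing in $B$ on this range. It is at most

$$N\ln\cosh^2\frac s2-s\le\frac{Ns^2}4-s=\frac N4\Big(s-\frac2N\Big)^2-\frac1N\le-\frac{1-(N\tau/4)^2}N.$$

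This proves the following.

**Theorem 5.1** *If $N=\kappa^2n\ge5$ and $\tau<4/N$, every iteration of Algorithm 5.1 satisfies*

$$\frac{\operatorname{vol}E^+}{\operatorname{vol}E}\le\exp\left(-\frac{1-(N\tau/4)^2}{2(N+1)}\right).\qquad\square$$

For $\kappa=1$ and $\tau\to0$ this is the classical factor. The guarantee vanishes at $\tau=4/n$, and the next theorem shows that the constant 4 cannot be improved.

**Theorem 5.2** *Let $n\ge5$.*

*(a) Suppose that $\mathcal Y$ meets every interval $[t,(1+4/n)t]$, $t>0$. On every system with redundant lower bounds and nonempty interior, Algorithm 5.1 with $\kappa=1$ and $\tau=\ln(1+4/n)$ stops within $(n+1)(n+4)\ln(\operatorname{vol}E^0/\operatorname{vol}P)$ iterations.*

*(b) Suppose that any two members $t<t'$ of $\mathcal Y$ satisfy $t\le(1-4/n)t'$. Then there is a system $S(c)$ with rational data for which no choice of valid lower bounds and of multipliers in $\mathcal Y\cup\{0\}$ gives an ellipsoid with a feasible center.*

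**Proof.** (a) The inequality $\ln(1+t)\le t-t^2/(2+2t)$ gives

$$1-(n\tau/4)^2\ge1-n\tau/4\ge\frac2{n+4}.$$

Now apply Theorem 5.1 and $P\subseteq E$.

(b) Let $\sigma:=-\ln(1-4/n)$ and $c_i:=e^{i\sigma/(n+1)}$. Suppose that the center is feasible. By Lemma 4.2, all the numbers $b_i=c_iy_i$ are positive.

Any two of the numbers $\ln y_i$ are equal or differ by at least $\sigma$. Any two of the numbers $\ln c_i$ differ by an amount between $\sigma/(n+1)$ and $n\sigma/(n+1)$. So the $\ln b_i$ differ pairwise by at least $\sigma/(n+1)$. By strict concavity of $1-e^{-t}$,

$$\sum_{i=1}^n\big(1-e^{-i\sigma/(n+1)}\big)>(1-e^{-\sigma})\sum_{i=1}^n\frac i{n+1}=\frac4n\cdot\frac n2=2,$$

contrary to (14). The inequality is strict, so the argument also applies to every rational vector sufficiently close to $c$. □

Finally, let $\mathcal Y$ consist of the binary floating-point numbers with $p$ significant bits and unrestricted exponent. Consecutive members $t<t'$ satisfy $2^{-p}t'\le t'-t\le2^{1-p}t$. Thus part (a) applies when $n\le2^{p+1}$, and part (b) applies when $n\ge2^{p+2}$.

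**Corollary 5.3** *Let $n\ge8$ be a power of two. Consider systems with redundant lower bounds and nonempty interior, with the upper bounds fixed, one multiplier per constraint, and arbitrary valid widths. The least number of significant bits in the multipliers for which a feasible center always exists is exactly $\log_2n-1$. Algorithm 5.1 finds one with that many bits, within the iteration bound of Theorem 5.2(a).* □

With one more bit, Theorem 5.1 gives the volume factor $\exp(-\frac3{8(n+1)})$. With two further bits we may take $\kappa=2$, so that all widths can be powers of two, and the factor is $\exp(-\frac3{8(4n+1)})$. Storing $d_i$ and $w_i$ separately does not avoid the lower bound, since numbers with $p_1$ and $p_2$ significant bits have a product with at most $p_1+p_2$.
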